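\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf\Large A note on gaussian marginals and the pigeonhole principle}

\vspace{0.5cm}
\noindent
{\small
{\bf Abstract.} Manjunath and Parthasarathy proved that a probability measure in $\R^n$ with gaussian marginals in infinitely many distinct $(n-1)$--dimensional subspaces is gaussian. We give a short, self-contained proof, with degenerate distributions allowed and no assumption on moments or densities. It uses the pigeonhole principle, the fact that a nonzero polynomial in one variable has finitely many roots, and the exponential series. We also give a brief verification of their examples showing that finitely many such subspaces never suffice.

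\vspace{0.4cm}
\noindent
AMS subject classification: primary, 60E10, 60G15; secondary, 62E10
}

\section{Introduction}

Many linear functionals of a nongaussian random vector can be normal. This is seen in E.~Nelson's example, recorded by W.~Feller \cite{F}, and in the bivariate examples of G.G.~Hamedani and M.N.~Tata \cite{HT}. Conditions on the functionals which do force joint normality appear in \cite{HT} and in Y.~Shao and M.~Zhou \cite{SZ}. Call an $(n-1)$--dimensional linear subspace of $\R^n$, $n\ge2$, a \emph{hyperplane}. B.G.~Manjunath and K.R.~Parthasarathy \cite{MP} proved two complementary facts: (1)~for any finite set of hyperplanes, some nongaussian analytic density has gaussian marginals in all of them; (2)~a probability measure with gaussian marginals in infinitely many distinct hyperplanes is gaussian. For (2) they extend the Laplace transform to $\mathbb{C}^n$ and use the Baire category theorem to find a dense family of lines, each meeting the hyperplanes at infinitely many points of a bounded segment. They then apply the identity theorem on each line and pass to the limit.

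The simplest other route to (2) that we know comes from the study of measures determined by their projections, due to A.~R\'enyi \cite{R}, W.M.~Gilbert \cite{G}, C.~B\'elisle, J.-C.~Mass\'e and T.~Ransford \cite{BMR}, and J.A.~Cuesta-Albertos, R.~Fraiman and T.~Ransford \cite{CFR}. Following \cite{CFR}, one compares the given measure with a second one, here the gaussian measure with the same mean and covariance. The difference of their $k$-th directional moments is a homogeneous polynomial in $n$ variables. One shows that it is divisible by infinitely many nonproportional linear forms, and so is zero. Carleman's theorem on the multivariate moment problem then identifies the two measures. A.~Cholaquidis and M.~Hern\'andez-Banadik \cite{CH} give a recent version of this method, for sets of directions of positive measure, which ends with Petersen's theorem instead.

Our proof of (2) treats one linear functional $Y=\bt^T\bX$ at a time. If $\bt$ lies in none of the hyperplanes, we scale their normal vectors to have inner product $1$ with $\bt$. The pigeonhole principle then yields at once a coordinate $X_r$ such that $X_r-cY$ is normal for infinitely many numbers $c$. The moments of $Y$ can now be read off as the top coefficients of polynomials in the single variable $c$. No category argument, analytic continuation, comparison measure in $\R^n$, polynomial in several variables or theorem on the moment problem is needed.

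Regarding a moment as a polynomial in the direction is the classical idea of the work just cited, and recovering the normal law from its moments by the exponential series is a textbook argument. Our contribution is the pigeonhole reduction, for which we know no earlier source. Section 2 verifies (1) with the examples of \cite{MP}. Section 3 proves (2) and can be read independently.

Throughout, constants count as normal random variables. The distribution of a random vector $\bX$ is \emph{gaussian} if $\bt^T\bX$ is normal for every $\bt$. The \emph{marginal} of a measure in a subspace is its image under the orthogonal projection on that subspace.

\section{A perturbation of the gaussian density}

Write $\gamma_\sigma(\bx)=(2\pi\sigma^2)^{-n/2}e^{-|\bx|^2/(2\sigma^2)}$ and $\gamma=\gamma_1$. Take $0<\sigma<1$ and a nonzero real homogeneous polynomial $\cP$ in $n$ variables of degree $d\geq1$, and put
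\[
h=\cP\Big(\frac{\partial}{\partial x_1},\dots,\frac{\partial}{\partial x_n}\Big)\gamma_\sigma .
\]
Integration by parts gives
\begin{equation}\label{fourier}
\int e^{i\bt^T\bx}\,h(\bx)\,d\bx=(-i)^d\,\cP(\bt)\,e^{-\frac12\sigma^2|\bt|^2},
\end{equation}
so $h$ has integral zero and does not vanish identically. Since $h$ is a polynomial multiple of $\gamma_\sigma$ and $\sigma<1$, the continuous function $h/\gamma$ tends to $0$ at infinity. Hence $K=\sup|h|/\gamma$ is positive and finite. This leads to the following result.

\begin{theo}\label{perturb}
With $\sigma$, $\cP$, $h$ and $K$ as above, let $\varepsilon$ be real with $0<|\varepsilon|\le K^{-1}$. Then $f=\gamma+\varepsilon h$ is a nongaussian real analytic probability density. Its marginal is standard gaussian in every subspace on which $\cP$ vanishes.
\end{theo}

\begin{proof}
The function $f$ is real analytic and nonnegative, with integral $1$. By (\ref{fourier}) its characteristic function equals $e^{-|\bt|^2/2}$ wherever $\cP(\bt)=0$, which gives the assertion about marginals. If $f$ were gaussian, $\log(f/\gamma)$ would be a polynomial tending to $0$ at infinity. It would then be zero, contrary to $\varepsilon h\not\equiv0$.
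\end{proof}

\begin{coro}[\cite{MP}]
For any hyperplanes $S_1,\dots,S_N$ in $\R^n$, some nongaussian real analytic probability density has a standard gaussian marginal in each $S_j$.
\end{coro}

\begin{proof}
Write $S_j=\ba_j^\perp$ and take $\cP(\bt)=\prod_{j=1}^N\ba_j^T\bt$ in Theorem \ref{perturb}.
\end{proof}

\begin{remark}
For even $d$ these are the densities of \cite[Theorem 2.2]{MP}, up to the sign of $\varepsilon$. Writing the perturbation as a derivative is a standard device (see, for instance, \cite[Section 2.1]{C}), and it avoids Hermite polynomials and Fourier inversion.
\end{remark}

\begin{example}
Let $n\ge3$ and $\cP(\bt)=t_1^2+t_2^2-t_3^2$. This polynomial vanishes on each of the $(n-2)$--dimensional subspaces
\[
\{\bt \mid t_1=t_3\cos\theta,\ t_2=t_3\sin\theta\},\qquad 0\le\theta<2\pi ,
\]
so the nongaussian density $f$ has gaussian marginals in all of them. Thus the dimension $n-1$ in the next theorem cannot be lowered to $n-2$.
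\end{example}

\section{A characterization of gaussian distributions by the pigeonhole principle}

We now pass from finitely many hyperplanes to infinitely many.

\begin{theo}[{\cite[Theorem 3.1]{MP}}]\label{main}
If a probability measure $\mu$ in $\R^n$ has gaussian marginals in infinitely many distinct $(n-1)$--dimensional subspaces $S_1,S_2,\dots$, then it is gaussian.
\end{theo}

\begin{proof}
Let $\bX=(X_1,\dots,X_n)^T$ have distribution $\mu$. By hypothesis $\bs^T\bX$ is normal whenever $\bs$ lies in some $S_j$. It remains to show that $Y=\bt^T\bX$ is normal when $\bt$ lies in no $S_j$.

For such a $\bt$ we can write $S_j=\ba_j^\perp$ with $\ba_j^T\bt=1$. The vectors $\ba_j=(a_{j1},\dots,a_{jn})^T$ are distinct, so for some $r$ the coordinate $a_{jr}$ takes infinitely many values as $j$ varies. If $\be_r$ is the $r$-th standard basis vector, then $\be_r-a_{jr}\bt$ is orthogonal to $\ba_j$ and so lies in $S_j$. Therefore
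\begin{equation}\label{pencil}
X_r-cY\ \text{ is normal for infinitely many real numbers } c .
\end{equation}

Two of these values of $c$ express $X_r$ and $Y$ as linear combinations of two normal variables. By the Cauchy--Schwarz inequality, $\E e^{|uX_r|}$ and $\E e^{|uY|}$ are then finite for every real $u$. Put $V=X_r-\E X_r$ and $W=Y-\E Y$. For every integer $k\geq0$ and every $c$ as in (\ref{pencil}), the centred normal variable $V-cW$ satisfies
\[
\E(V-cW)^{2k+1}=0,\qquad
\E(V-cW)^{2k}=\frac{(2k)!}{2^k\,k!}\,\big[\E(V-cW)^2\big]^k .
\]
These are polynomial equations in $c$ with infinitely many solutions, so they are identities. Comparing the coefficients of $c^{2k+1}$ in the first and of $c^{2k}$ in the second gives
\[
\E W^{2k+1}=0,\qquad \E W^{2k}=\frac{(2k)!}{2^k\,k!}\,v^k,\qquad\text{where } v=\E W^2 .
\]
Since $\E e^{|uW|}<\infty$, the exponential series may be integrated term by term:
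\[
\E e^{iuW}=\sum_{k\ge0}\frac{(-u^2v)^k}{2^k\,k!}=e^{-\frac12vu^2},\qquad u\in\R .
\]
Hence $W$ is normal, and so is $Y$.
\end{proof}

\begin{remark}
Statement (\ref{pencil}) says that the pair $(X_r,Y)$ satisfies the hypothesis of Theorem \ref{main} with $n=2$. The pigeonhole step thus shows that the theorem in every dimension follows directly from the bivariate characterization of Hamedani and Tata \cite{HT}. The proof above does not assume their result: the argument after (\ref{pencil}) proves the part of it that is needed.
\end{remark}

\end{document}
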